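# Pooled Retraining Can Flee Stable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model retrained on its latest data converges to the stable signal in the outcomes, even if deployment changes the features arbitrarily (Hardt, 2026). Convergence also holds when old data are kept, provided the feature distribution stays fixed. We ask what happens when old data are kept and the features move. For well-specified least squares with $d$ parameters, we prove that the critical feedback strength drops from $1$ to exactly $\frac12+\frac1{2d}$. Above this value, there are bounded, uniformly well-conditioned feature distributions under which pooled retraining diverges to infinity, while discarding the old data gives geometric convergence. We also find the exact order of the worst-case cumulative error. For softmax models trained on a growing pool of real and synthetic text, we determine the critical synthetic fraction over all model sizes. It is an extremal ratio of KL divergences, never exceeds one half, and is asymptotic to $1/\log(1/p)$, where $p$ is the probability of the rarest token.

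## 1 Introduction

Keeping old data is the usual advice for a model that influences its own training set. A growing pool changes slowly, so no single deployment can move it far.

The stable signal principle of Hardt (2026) supports this advice. Suppose outcomes combine a model-independent signal with the deployed prediction, the latter with weight $b\in[0,1)$. Hardt shows that retraining on the latest batch converges at rate $b^t$ under arbitrary feature changes. He also shows that retraining on an accumulating pool converges, at a polynomial rate. The second result has an assumption that the first does not need: all batches share one feature distribution.

Can this assumption be dropped? With a separate parameter for each feature value it is harmless, since the argument applies to each value in turn. With shared parameters, the pool holds labels written by different models on different parts of the feature space. The next model has to reconcile them, and can do so by extrapolating beyond all of them. We determine when this effect defeats the stable signal.

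- For least squares in dimension $d$, the worst-case cumulative error over $T$ rounds has order $1$ for $b<\frac12$, order $\log T$ for $b=\frac12$, and order $T^{d(2b-1)}$ for $\frac12<b<1$ (Theorem 5).
- If every batch covers every direction, pooled retraining converges for $b<\frac12+\frac1{2d}$. It can diverge for every $b$ strictly between this value and $1$ (Theorem 6). The same threshold governs learning from one noisy sample per round (Proposition 11).
- Instability does not require features that react to the model. At $b=0.9$, three parameters and a slow rotation suffice (Proposition 7).
- For softmax models we find the exact dimension-free threshold on the synthetic fraction (Theorems 8 and 9). With $10^5$ tokens it lies below $12\%$.

### 1.1 Related work

Perdomo et al. (2020) introduced performative prediction. Khorsandi et al. (2025) show that reusing old datasets can improve convergence under sensitivity assumptions. Farina and Perdomo (2026) prove that the mixture of iterates of any no-regret learner, including pooled retraining for suitable losses, is approximately performatively stable. The learner in our Theorem 9 has at most logarithmic regret, so a stable mixture need not recover the stable signal.

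Accumulating data prevents model collapse in several settings (Gerstgrasser et al., 2024; Dey and Donoho, 2024; Barzilai and Shamir, 2025). In Gaussian estimation, any fixed share of fresh real data gives consistency (Turgeman and Tirer, 2026). Barzilai and Shamir also construct collapse under accumulation, using sampling noise and irregular model families. Our examples are smooth, convex and noiseless, and they receive real data in every round.

Our linear recursion is known in economics as least-squares learning with forecast feedback. For i.i.d. regressors it converges whenever $b<1$ (Bray and Savin, 1986). Fourgeaud, Gourieroux and Pradel (1986) and Zenner (1995) prove convergence for more general regressors. The constant $\frac12$ is a classical sufficient condition for such recursions, being the scalar case of the positive-real condition of Ljung (1977). We claim no novelty for convergence up to $\frac12$. Our upper bounds use the quadratic potential of Lai and Wei (1982) and the follow-the-leader analysis of Hazan, Agarwal and Kale (2007). To our knowledge, the two sharp thresholds and the constructions attaining them are new.

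## 2 Preliminaries

**Response model.** Features lie in the unit ball of $\mathbb R^d$. Deploying $\theta_t$ in round $t$ produces a batch with distribution $D_t$, where
$$\mathbb E_{D_t}[Y\mid X=x]=\langle\alpha\theta^*+\beta\theta_t,x\rangle .$$
The feature marginal may depend on $t$ and on the deployed models. Write $\Sigma_t=\mathbb E_{D_t}[XX^\top]$. This can be any positive semidefinite matrix of trace at most one, and we call such matrices *admissible*.

**Pooled retraining.** For a penalty $\delta\ge0$, let
$$\theta_{t+1}=\arg\min_\theta\;(1+\delta)\|\theta-\theta_0\|^2+\sum_{s\le t}\mathbb E_{D_s}\big[(\langle\theta,X\rangle-Y)^2+\delta\langle\theta,X\rangle^2\big].$$
The first term represents an initial pool with optimum $\theta_0$. Define the effective feedback and the stable point by
$$b=\frac{\beta}{1+\delta},\qquad \bar\theta=\frac{\alpha\theta^*}{1+\delta-\beta}.$$
We assume $b<1$ and write $e_t=\theta_t-\bar\theta$. Training on the latest batch alone gives $e_{t+1}=be_t$ whenever $\Sigma_t\succ0$ (Hardt, 2026, Section 7.1).

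**Example (Synthetic labels).** Suppose the current model labels a fraction $\lambda$ of each batch and the remaining labels are real. Without a penalty, $b=\lambda$ and $\bar\theta=\theta^*$.

## 3 Pooled least squares has a sharp threshold

We track the pool matrix, the error on the pool, the error on the new batch, and the leverage of that batch:
$$A_t=I+\sum_{s<t}\Sigma_s,\qquad V_t=e_t^\top A_te_t,\qquad r_t=e_t^\top\Sigma_te_t,\qquad h_t=\operatorname{tr}(A_t^{-1}\Sigma_t).$$
Note that $h_t\le1$ and $r_t\le h_tV_t$.

**Claim 1 (Error recursion).** *For every $t$,*
$$e_{t+1}=A_{t+1}^{-1}(A_t+b\Sigma_t)e_t=e_t-(1-b)A_{t+1}^{-1}\Sigma_te_t, \tag{1}$$
$$V_{t+1}=V_t+(2b-1)r_t+(1-b)^2q_t\quad\text{for some } q_t\in[0,h_tr_t]. \tag{2}$$

*Proof.* The normal equations read $A_{t+1}\theta_{t+1}=\theta_0+\sum_{s\le t}\Sigma_s\big((1-b)\bar\theta+b\theta_s\big)$. Taking the difference of consecutive equations gives (1). Expanding $e_{t+1}^\top A_{t+1}e_{t+1}$ gives (2) with $q_t=e_t^\top\Sigma_tA_{t+1}^{-1}\Sigma_te_t$. Finally, $\Sigma_t^{1/2}A_{t+1}^{-1}\Sigma_t^{1/2}\preceq h_tI$. ∎

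For $b\ge\frac12$, the pool error $V_t$ never decreases. Convergence then depends on whether the pool grows faster than $V_t$.

**Proposition 2 (Determinant bound).** *Every admissible sequence satisfies*
$$\sum_{t}h_t^2\le2d,\qquad \sum_{s<t}h_s\le\log\det A_t+d\le d\log(1+t)+d. \tag{3}$$
*Consequently, $V_t\le C(1+t)^{d(2b-1)_+}\|e_0\|^2$, where $C$ depends only on $b$ and $d$.*

*Proof.* Let $H_t=A_t^{-1/2}\Sigma_tA_t^{-1/2}\preceq I$. Since $I-(I+H_t)^{-1}\succeq H_t/2$, we have $A_t^{-1}-A_{t+1}^{-1}\succeq\frac12A_t^{-1}\Sigma_tA_t^{-1}$. By Cauchy–Schwarz,
$$h_t^2\le\operatorname{tr}(\Sigma_t)\operatorname{tr}(A_t^{-1}\Sigma_tA_t^{-1})\le2\big(\operatorname{tr}A_t^{-1}-\operatorname{tr}A_{t+1}^{-1}\big),$$
and the first bound follows by telescoping. Next,
$$\log\frac{\det A_{t+1}}{\det A_t}=\log\det(I+H_t)\ge\log(1+h_t)\ge h_t-h_t^2/2 .$$
Together with $A_t\preceq(1+t)I$, this proves (3). By (2), $V_{t+1}\le V_t\exp\big((2b-1)_+h_t+(1-b)^2h_t^2\big)$. Iterate and apply (3). ∎

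### 3.1 Every dimension can amplify the error

Collecting $T$ units of data along the error direction multiplies $V_t$ by about $T^{2b-1}$. We show that this gain can be collected $d$ times. Passing the error to an unused direction loses only a constant factor, so the gains multiply while the numbers of rounds add.

For a nonzero $x\in\mathbb R^d$ of any length, the *block* $x$ consists of $n=\lceil2\|x\|^2\rceil$ rounds with $\Sigma_t=xx^\top/n$. It adds $xx^\top$ to the pool in batches of trace at most $\frac12$.

**Claim 3 (One block).** *Let $0\le b<1$. Start from pool matrix $A$ and error $e$, and put $h=x^\top A^{-1}x$. After the block $x$, the error is*
$$e'=e-(1-\rho)\frac{\langle x,e\rangle}{h}A^{-1}x,\qquad\text{where}\quad(1+h)^{b-1}\le\rho\le b+\frac{1-b}{1+h}.$$
*In particular, $\langle x,e'\rangle=\rho\langle x,e\rangle$.*

*Proof.* We have $(A+sxx^\top)^{-1}x=A^{-1}x/(1+sh)$. By (1), every step therefore moves the error along $A^{-1}x$. Step $i$ multiplies $\langle x,e\rangle$ by $b+(1-b)w_i$, where
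$$w_i=\frac{1+(i-1)h/n}{1+ih/n},\qquad\prod_{i=1}^nw_i=\frac1{1+h}.$$
Let $\rho$ be the product of these multipliers. The lower bound follows from $b+(1-b)w\ge w^{1-b}$. The upper bound follows by induction from
$$\big(b+(1-b)w\big)\big(b+(1-b)w'\big)=b+(1-b)ww'-b(1-b)(1-w)(1-w').\qquad∎$$

**Proposition 4 (One sweep).** *Let $0\le b<1$, $a\ge1$ and $L\ge2$, and put $c_b=(1-b)/3$. From pool matrix $aI$ and any error $e\neq0$, there is a sequence of blocks that lasts at most $5dLa$ rounds, adds total trace at most $2dLa$, and ends with*
$$V\ge c_b^{2(d-1)}L^{d(2b-1)}\,a\|e\|^2 .$$

*Proof.* Choose an orthonormal basis $u_1,\dots,u_d$ with $e=\|e\|u_1$. For $j=1,\dots,d$ we reach a state $(A,e^{(j)})$ in which

1. $Au_i=au_i$ and $\langle e^{(j)},u_i\rangle=0$ for all $i>j$;
2. $u_j^\top A^{-1}u_j=1/(aL)$;
3. $|\langle e^{(j)},u_j\rangle|\ge c_b^{\,j-1}L^{j(b-1/2)-1/2}\|e\|$.

For $j=1$, use the block $\sqrt{a(L-1)}\,u_1$, which has $1+h=L$.

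To pass from $j$ to $j+1$, first use the block $x=\sqrt a\,(\sqrt L\,u_j+u_{j+1})$. It satisfies
$$h=2,\qquad\langle A^{-1}x,u_{j+1}\rangle=a^{-1/2},\qquad\langle x,e^{(j)}\rangle=\sqrt{aL}\,\langle e^{(j)},u_j\rangle .$$
Claim 3 gives $1-\rho\ge2c_b$. Coordinate $j+1$ of the error thus acquires magnitude at least $c_b\sqrt L\,|\langle e^{(j)},u_j\rangle|$. By the Sherman–Morrison formula, $u_{j+1}^\top A^{-1}u_{j+1}$ becomes $2/(3a)$.

Next use the block $\sqrt{a(L-3/2)}\,u_{j+1}$, which has $1+h=2L/3$. It brings $u_{j+1}^\top A^{-1}u_{j+1}$ to $1/(aL)$ and multiplies coordinate $j+1$ of the error by at least $L^{b-1}$. Neither block affects later coordinates, so the induction is complete.

At the end, Cauchy–Schwarz gives $V\ge\langle e^{(d)},u_d\rangle^2/(u_d^\top A^{-1}u_d)$, which yields the stated bound. The $2d-1$ blocks add trace $a\big(L-1+(d-1)(2L-\frac12)\big)\le2dLa$. They last at most $4dLa+2d\le5dLa$ rounds. ∎

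**Theorem 5 (Worst-case cumulative error).** *Let $\|e_0\|=1$, and let $\mathcal E_T$ be the supremum of $\sum_{t<T}r_t$ over admissible sequences. As $T\to\infty$, with constants depending only on $b$ and $d$,*
$$\mathcal E_T=\begin{cases}\Theta(1),&b<\frac12,\\ \Theta(\log T),&b=\frac12,\\ \Theta\big(T^{d(2b-1)}\big),&\frac12<b<1.\end{cases}$$

*Proof.* For $b<\frac12$, summing (2) gives $(1-2b)\sum r_t\le V_0+(1-b)^2\sum h_t^2V_t$. This is bounded by Proposition 2. Taking $\Sigma_0=e_0e_0^\top$ gives $r_0=1$.

For $b=\frac12$, we have $\sum_{t<T}r_t\le\sum_{t<T}h_tV_t=O(\log T)$. If $\Sigma_t=e_0e_0^\top$ for all $t$, the computation in Claim 3 gives $r_t\ge1/(1+t)$.

For $b>\frac12$, use $0\le q_t\le r_t$ in (2) to get
$$(2b-1)\sum_{t<T}r_t\le V_T-V_0\le b^2\sum_{t<T}r_t .$$
The upper bound follows from Proposition 2. For the lower bound, apply Proposition 4 with $a=1$ and $L=T/(5d)$, and recall that $V_t$ is nondecreasing. ∎

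### 3.2 Uniform coverage does not prevent divergence

A sweep uses singular batches and a known horizon. We now remove both, and let the feature distribution depend on the deployed model alone.

**Theorem 6 (Stability threshold).** *Let $b_d=\frac12+\frac1{2d}$.*

*(i) If $b<b_d$ and $\Sigma_t\succeq\kappa I$ for all $t$ and some $\kappa>0$, then $\|e_t\|^2=O\big(t^{d(2b-1)_+-1}\big)$. In particular, $\theta_t\to\bar\theta$.*

*(ii) Let $b_d<b<1$ and $0<\gamma<d(2b-1)-1$. There is $\kappa>0$ such that, for every $\theta_0\ne\bar\theta$, some time-invariant feature map $\theta\mapsto D_X(\theta)$ yields $\|e_t\|^2=\Omega(t^\gamma)$. Each $D_X(\theta)$ has a positive density on the unit ball. Its second moment $\Sigma(\theta)$ is smooth in $\theta$ and satisfies $\Sigma(\theta)\succeq\kappa I$.*

*Proof.* Part (i) follows from Proposition 2 and $V_t\ge(1+\kappa t)\|e_t\|^2$.

For (ii), fix $L\ge2$ so large that
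$$\tfrac12c_b^{2(d-1)}L^{d(2b-1)}\ge(9dL)^{1+\gamma}.$$
We proceed in cycles, each starting from a pool matrix $aI$ with $a\ge1$ and an error $e\ne0$. To every batch described below we add $\kappa_tI$, where $\kappa_t\in[\kappa,2\kappa]$ and $\kappa\le1/(34d)$.

*Sweep.* Run the batches of Proposition 4. The pool matrices with and without the added terms are both at least $aI$, and differ by at most $10dL\kappa a$ in norm. The step matrices $I-(1-b)A_{t+1}^{-1}\Sigma_t$ therefore have norm at most $1+1/a$, and differ by at most $(2+10dL)\kappa/a$. Over at most $5dLa$ rounds, their products differ by at most $5dL(2+10dL)e^{5dL}\kappa$.

Hence the added terms change the final value of $V/(a\|e\|^2)$ by $O_{d,L}(\kappa)$, uniformly in $a$, $e$ and the $\kappa_t$. Fix $\kappa$ so small that the sweep multiplies $V$ by at least $(9dL)^{1+\gamma}$. The resulting pool matrix satisfies $A\preceq4dLaI$.

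*Refill.* Add $8dLaI-A$ in $\lceil16d^2La\rceil$ equal batches, each of trace at most $\frac12$. Counting the terms $\kappa_tI$, the pool matrix becomes $a'I$ with $8dLa\le a'\le9dLa$. By (2), $V$ does not decrease. The next cycle can now start.

If round $t$ lies in cycle $k=0,1,\dots$, then
$$V_t\ge(9dL)^{(1+\gamma)k}\|e_0\|^2,\qquad \kappa tI\preceq A_t\preceq(9dL)^{k+1}I .$$
It follows that $\|e_t\|^2\ge(9dL)^{\gamma k-1}\|e_0\|^2=\Omega(t^\gamma)$.

*The feature map.* By (1), $e_{t+1}=be_t+(1-b)A_{t+1}^{-1}A_te_t$. Since $e_t\ne0$, this is an injective function of $\kappa_t$. Choose each $\kappa_t$ so that $\theta_{t+1}$ differs from all earlier iterates.

The second moments of positive densities form a dense convex subset of the admissible matrices, so they include its interior. Each $\Sigma_t$ is positive definite with trace below one, and is therefore realized by a positive density $\mu_t$.

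The iterates are distinct and tend to infinity. Choose smooth functions $\chi_t:\mathbb R^d\to[0,1]$ with $\chi_t(\theta_t)=1$ and disjoint supports of diameter at most one. Then
$$D_X(\theta)=\mu_0+\sum_t\chi_t(\theta)(\mu_t-\mu_0)$$
has the stated properties and generates the sequence above. ∎

**The cost of keeping data.** For $\beta>0$, retraining on the latest batch needs a penalty with $1+\delta>\beta$. For pooled retraining the boundary moves to $1+\delta=\frac{2d}{d+1}\beta$. Under the map in Theorem 6(ii), deleting the old data would give $e_t=b^te_0$.

The real data take part in the divergence. With purely synthetic labels, $b=1$ and (1) leaves the model where it is.

### 3.3 Slow drift is enough

The next result uses features that ignore the model and move by $O(1/t)$ in round $t$.

**Proposition 7 (Rotating features).** *Let $d\ge3$ and*
$$\frac1{1+\cos^d(\pi/d)}<b<1 .$$
*Let $\Omega$ be skew-symmetric, and let $x$ be a unit vector such that $x,\Omega x,\dots,\Omega^{d-1}x$ span $\mathbb R^d$. Put $U(s)=e^{\omega\Omega\log s}$, $x_t=U(t+1)x$ and $\Sigma_t=x_tx_t^\top$. For every sufficiently small $\omega>0$, the smallest eigenvalue of $A_t$ grows linearly, and $\theta_t$ is unbounded for all $e_0$ outside a proper subspace.*

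*Proof.* The spanning condition makes $\bar A=\int_0^1U(s)xx^\top U(s)^\top ds$ positive definite. A change of variables gives
$$\int_0^tU(s)xx^\top U(s)^\top ds=t\,U(t)\bar AU(t)^\top .$$
The integrand has derivative $O(1/s)$, so $A_t$ differs from this matrix by $O(\log t)$. This proves the linear growth. Differentiating at $t=1$ gives $xx^\top=\bar A+\omega\Omega\bar A-\omega\bar A\Omega$.

By (1), the vectors $v_t=U(t)^\top e_t$ satisfy
$$v_{t+1}=(I+M/t+E_t)v_t,\qquad M=-\omega\Omega-(1-b)\bar A^{-1}xx^\top,\qquad\|E_t\|=O(t^{-2}\log t).$$
A determinant is affine along a rank-one direction, and $\omega\Omega+\bar A^{-1}xx^\top=I+\omega\bar A^{-1}\Omega\bar A$. Hence
$$\det(zI-M)=b\det(zI+\omega\Omega)+(1-b)\det\big((z+1)I+\omega\Omega\big).$$
As $\omega\to0$, this tends to $bz^d+(1-b)(z+1)^d$. The roots of the limit are the $d$ distinct numbers $w/(1-w)$ with $w^d=-(1-b)/b$. The root with $\arg w=\pi/d$ has positive real part when $|w|<\cos(\pi/d)$, which is our assumption. For small $\omega$, therefore, $M$ is diagonalizable and its rightmost eigenvalue $z$ has real part $\sigma>0$.

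Start at a large time $t_0$ with $v_{t_0}$ an eigenvector for $z$, and use the maximum norm in an eigenbasis containing it. Since $\sum\|E_t\|<\infty$, we have $\|v_t\|=O((t/t_0)^\sigma)$ uniformly in $t_0$. The product $\prod_{s=t_0}^{t-1}(1+z/s)$ has modulus $\Theta((t/t_0)^\sigma)$. The coordinate of $v_t$ along $v_{t_0}$, divided by this product, thus equals $1+O(\sum_{s\ge t_0}\|E_s\|)$.

For large $t_0$ this complex solution is unbounded, and so is its real or imaginary part. The steps in (1) are invertible, so that solution extends back to time zero. The initial errors with bounded trajectories therefore form a proper subspace. ∎

The lower limit on $b$ equals $8/9$ for $d=3$ and tends to $\frac12$ as $d\to\infty$.

## 4 Rare tokens lower the threshold for language models

Consider a softmax model over a finite vocabulary,
$$P_\theta(y\mid c)\propto\pi(y\mid c)\exp\langle\theta,\phi(c,y)\rangle .$$
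The base model $\pi$ is positive, the features $\phi$ are bounded, and $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^d$. Real data follow $P^*=P_{\theta^*}$ for some $\theta^*\in\Theta$.

Round $t$ adds one unit of data with an arbitrary context distribution $\mu_t$ and next-token distribution $(1-\lambda)P^*+\lambda P_t$, where $P_t=P_{\theta_t}$. The next model minimizes population cross entropy on the whole pool. We assume that the cross entropy of the initial pool has a positive definite Hessian.

For a positive distribution $R$ on the vocabulary, define
$$\lambda^*(R)=\inf_{Q>0,\;Q\ne R}\ \frac{\mathrm{KL}(R\|Q)}{\mathrm{KL}(R\|Q)+\mathrm{KL}(Q\|R)} .$$

### 4.1 Recovery below the threshold

**Theorem 8 (Recovery under arbitrary context changes).** *If $0\le\lambda<\lambda^*:=\inf_c\lambda^*(P^*(\cdot\mid c))$, then, uniformly over sequences of context distributions,*
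$$\sum_{t<T}\mathbb E_{c\sim\mu_t}\mathrm{KL}\big(P^*(\cdot\mid c)\,\|\,P_t(\cdot\mid c)\big)=O(\log T).$$

*Proof.* Let $f_t(\theta)$ be the cross entropy on batch $t$, and let $f_{-1}$ be that of the initial pool. Then
$$f_t(\theta_t)-f_t(\theta^*)=\mathbb E_{\mu_t}\big[(1-\lambda)\mathrm{KL}(P^*\|P_t)-\lambda\,\mathrm{KL}(P_t\|P^*)\big]\ge\Big(1-\frac\lambda{\lambda^*}\Big)\mathbb E_{\mu_t}\mathrm{KL}(P^*\|P_t).$$
Induction on $T$ gives the be-the-leader inequality $\sum_{t=-1}^{T-1}f_t(\theta_{t+1})\le\sum_{t=-1}^{T-1}f_t(\theta)$ for all $\theta\in\Theta$. Put $v_t=\theta_t-\theta_{t+1}$ and $w_t=\langle\nabla f_t(\theta_t),v_t\rangle$. By convexity, $f_t(\theta_t)-f_t(\theta_{t+1})\le w_t$. It suffices to show $\sum_{t<T}w_t=O(\log T)$.

In this proof, let $\Sigma_t=\nabla^2f_t(\theta^*)$ and $A_t=\sum_{s=-1}^{t-1}\Sigma_s\succ0$. The Hessian of $f_t$ at $\theta$ is an average of covariances of $\phi$ under $P_\theta$. There is a constant $M$ with $M^{-1}\le P_\theta/P^*\le M$ on $\Theta$, so
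$$M^{-1}\Sigma_t\preceq\nabla^2f_t(\theta)\preceq M\Sigma_t .$$
The first-order optimality conditions for $\theta_t$ and $\theta_{t+1}$ then give $w_t\ge M^{-1}v_t^\top A_{t+1}v_t$.

Moreover, $\nabla f_t(\theta_t)=(1-\lambda)\bar H(\theta_t-\theta^*)$, where $\bar H$ is the average Hessian on the segment from $\theta^*$ to $\theta_t$. By Cauchy–Schwarz and boundedness, for a constant $C$,
$$w_t^2\le C\,v_t^\top\Sigma_tv_t\le C\operatorname{tr}(A_{t+1}^{-1}\Sigma_t)\,v_t^\top A_{t+1}v_t\le CM\operatorname{tr}(A_{t+1}^{-1}\Sigma_t)\,w_t .$$
Thus $w_t\le CM\log(\det A_{t+1}/\det A_t)$, and the sum telescopes to $O(\log T)$. ∎

The regret bound in this proof holds for every $\lambda\in[0,1]$. Above the threshold it says little about the error, because a wrong model can fit its own batch better than the truth does.

### 4.2 Persistent error above the threshold

**Theorem 9 (Failure of recovery).** *Let $R$ be a positive distribution and $\lambda^*(R)<\lambda<1$. There are a distribution $Q\ne R$, a softmax model with $P^*(\cdot\mid c)=R$ for all $c$, an initial pool, and contexts $c_t$ with the following property. If batch $t$ uses context $c_t$, then*
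$$\liminf_{T\to\infty}\frac1T\,\#\{t<T:P_t(\cdot\mid c_t)=Q\}\ge\frac13 .$$

As in a sweep, we pass the error from one coordinate to the next. There is no closed form for the updates, so we track likelihood gaps instead.

*Proof.* **Setup.** Choose $Q$ whose ratio in the definition of $\lambda^*(R)$ is below $\lambda$. For $z\in\mathbb R$, let $R_z\propto R^{1-z}Q^z$. Contexts are vectors $x\in[-1,1]^d$, the model is $P_\theta(\cdot\mid x)=R_{\langle\theta,x\rangle}$, and $\theta^*=0$. Write $u_j$ for the standard basis vectors and $\theta(j)$ for coordinates.

Let $\ell(z)=\mathrm{KL}(R\|R_z)$ and $g=\ell'$. Then $\ell$ is strictly convex, $\ell(0)=g(0)=0$, and $g(1)=\mathrm{KL}(R\|Q)+\mathrm{KL}(Q\|R)$. Put
$$\psi(z)=\lambda g(1)z-\ell(z),\qquad\gamma=\psi(1)>0 .$$
Choose $B\ge1$ bounding $|g|$, $\ell''$ and $\log(1/\min R)$.

We index time by the size of the pool. A batch at context $x_s$ contributes
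$$m_s\langle\theta,x_s\rangle-\ell(\langle\theta,x_s\rangle),\qquad m_s=\lambda g(\langle\theta_s,x_s\rangle),$$
to the log-likelihood ratio of $\theta$ against the truth. As a function of $\langle\theta,x_s\rangle$, each such term vanishes at zero, is $2B$-Lipschitz, and is at most $B$. The initial pool will consist of terms with the same properties. Let $G_t$ be the sum of the first $t$ terms. Then $\theta_t$ maximizes $G_t$ on $\Theta$, and we write $W_t=G_t(\theta_t)$.

The range of $g$ is a bounded open interval containing zero. Since $\lambda<1$, we can fix $K\ge4B/\gamma$ with $\lambda g(\mathbb R)\subset g([-K,K])$. Note that $K\ge4$. Set $\sigma=\min\{\gamma/8,\ell(\frac12)/4\}$, and choose $\varepsilon\in(0,1)$ so small that
$$2\varepsilon\le\sigma,\qquad\frac{2\sqrt B\,\varepsilon^{1/4}}{1-\lambda}+B(3\sqrt\varepsilon)^{1-\lambda}\le\frac\sigma K. \tag{4}$$
Then define, in order,
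$$N=\frac{6BK}\varepsilon,\qquad J=\Big\lceil\frac{BN}{2\sigma}\Big\rceil,\qquad\zeta=\frac1{2K^J},\qquad\eta=\frac{\varepsilon\zeta}{4BK}.$$
Take $d\ge3$ with $2^{2-d}\le\eta$, and let $\Theta=[-2K/\zeta,2K/\zeta]^d$.

Call a pool of size $t$ *loaded at $j$* if

- (L1) $G_t(\theta)\le W_t-\gamma t/2$ for all $\theta\in\Theta$ with $\theta(j)\le1$;
- (L2) $G_t(au_j)\ge W_t-\varepsilon t$ for some $|a|\le K$.

Suppose a pool of size $t\ge1/\eta$ is loaded at $j$. Let $k\ne j$ be a coordinate that is nonzero in at most $\eta t$ of its batches. We describe a stage of two phases that loads the pool at $k$.

**Phase 1: transfer.** Serve the context $x=u_j-\zeta u_k$ for $t$ rounds. For $|z|\le K$, let
$$\theta^z=au_j+\zeta^{-1}(a-z)u_k\in\Theta .$$
Then $\langle\theta^z,x\rangle=z$. By (L2) and the Lipschitz bound,
$$G_t(\theta^z)\ge W_t-\varepsilon t-\eta t\cdot2B\cdot2K/\zeta=W_t-2\varepsilon t. \tag{5}$$

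Let $\bar m_n$ be the average of $m_s$ over the first $n\ge1$ rounds of this phase. Put $\psi_n(z)=\bar m_nz-\ell(z)$ and $z_n=\langle\theta_{t+n},x\rangle$. We have $G_{t+n}(\theta)=G_t(\theta)+n\psi_n(\langle\theta,x\rangle)$, and $\psi_n$ attains its maximum over $\mathbb R$ in $[-K,K]$. Comparing $\theta_{t+n}$ with the corresponding $\theta^z$ gives
$$\psi_n(z_n)\ge\max\psi_n-2\varepsilon t/n .$$
Because $\ell''\le B$, we have $\psi_n'(z)^2\le2B(\max\psi_n-\psi_n(z))$. Hence $|g(z_n)-\bar m_n|\le2\sqrt{B\varepsilon t/n}$.

For $n\ge n_0=\lceil\sqrt\varepsilon\,t\rceil$, the last bound is at most $\omega=2\sqrt B\,\varepsilon^{1/4}$. The recursion $(n+1)\bar m_{n+1}=n\bar m_n+\lambda g(z_n)$ then yields
$$|\bar m_{n+1}|-\frac\omega{1-\lambda}\le\Big(1-\frac{1-\lambda}{n+1}\Big)\Big(|\bar m_n|-\frac\omega{1-\lambda}\Big).$$
Iterate, using $|\bar m_{n_0}|\le B$ and $n_0+1\le3\sqrt\varepsilon\,t$. By (4),
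$$|\bar m_t|\le\frac\omega{1-\lambda}+B\Big(\frac{n_0+1}{t+1}\Big)^{1-\lambda}\le\frac\sigma K .$$
Thus $\max\psi_t\le\sigma$ and $\psi_t(\frac12)\le-3\sigma$. Since $\psi_t$ is concave and vanishes at zero, $\psi_t(z)\le-3\sigma$ for all $z\ge\frac12$.

Now take $\theta\in\Theta$ with $\theta(k)\le K^J$. If $\theta(j)\le1$, then (L1) gives $G_{2t}(\theta)\le W_t-4\sigma t+\sigma t$. Otherwise $\langle\theta,x\rangle\ge\frac12$, and again $G_{2t}(\theta)\le W_t-3\sigma t$. On the other hand, (5) with $z=0$ gives $W_{2t}\ge W_t-\sigma t$. We conclude that
$$G_{2t}(\theta)\le W_{2t}-2\sigma t\qquad\text{whenever }\theta(k)\le K^J. \tag{6}$$

**Phase 2: reinforcement.** As long as $\theta_s(k)>K$, serve $x_s=u_k/\theta_s(k)$. In each of these rounds the model predicts $R_1=Q$. If the phase never ends, the theorem holds. Suppose it ends at pool size $t'$.

For $\rho>0$, define the gap
$$\Delta_s(\rho)=W_s-\max\{G_s(\theta):\theta\in\Theta,\ \theta(k)\le\rho\}\ge0 .$$
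Round $s$ adds the term $\psi(\theta(k)/\theta_s(k))$. This term equals $\gamma$ at $\theta_s$, and is at most $B\rho/\theta_s(k)$ when $\theta(k)\le\rho$. Therefore
$$\Delta_{s+1}(\rho)\ge\Delta_s(\rho)+\gamma-B\rho/\theta_s(k). \tag{7}$$

Fix $\rho=K^i$ with $1\le i\le J$. By (6), the gap starts at $2\sigma t$ or more. It is zero the first time that $\theta_s(k)\le\rho$, which happens by time $t'$. Until then, (7) allows it to fall only in rounds with $\theta_s(k)\in(K^i,K^{i+1}]$, and by at most $B$ per round. There are thus at least $2\sigma t/B$ such rounds. These intervals are disjoint, so
$$t'\ge2\sigma Jt/B\ge Nt\ge6t .$$

Applying (7) with $\rho=1$ gives $\Delta_{t'}(1)\ge\frac34\gamma(t'-2t)\ge\gamma t'/2$. This is (L1) at $k$, and it implies that $a'=\theta_{t'}(k)$ lies in $(1,K]$.

The terms from Phase 2 take equal values at $\theta_{t'}$ and $a'u_k$. Each of the other $2t$ terms is at most $B$ at $\theta_{t'}$ and at least $-2BK$ at $a'u_k$. Hence
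$$G_{t'}(a'u_k)\ge W_{t'}-6BKt\ge W_{t'}-\varepsilon t',$$
which is (L2) at $k$.

**Initialization and repetition.** Take an integer $t_0\ge\max\{3d,1/\eta\}$. The initial pool contains one real batch at each of $u_2,\dots,u_d$. Its other $t_0-d+1$ batches have context $u_1/K$ and token distribution $(1-\lambda)R+\lambda Q$. Then
$$G_{t_0}(\theta)=(t_0-d+1)\,\psi(\theta(1)/K)-\sum_{j\ge2}\ell(\theta(j)).$$
The maximizer is $au_1$ with $0<a<K$, so (L2) holds at $1$. On $\{\theta(1)\le1\}$, the function is below its value at $Ku_1$ by at least $\frac34\gamma(t_0-d+1)\ge\gamma t_0/2$. So (L1) holds as well.

Run stages along $1\to2\to\dots\to d\to1\to\cdots$. In the first $d-1$ stages, the target coordinate has occurred in just one batch. In every later stage, it has been unused for $d-2$ complete stages, each of which at least doubled the pool. Either way it occurs in at most $\eta t$ batches, as required.

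At the end of a stage, its Phase 2 rounds make up at least two thirds of the pool. The next Phase 1 doubles the pool, and every round of the next Phase 2 again predicts $Q$. From the end of the first stage onward, rounds that predict $Q$ therefore make up at least a third of the pool. ∎

### 4.3 The size of the threshold

The lower bound below is a likelihood-ratio comparison of the kind developed by Sason and Verdú (2016).

**Proposition 10 (Dependence on the rarest token).** *Let $p=\min_yR(y)$. For every $\eta\in(p,1)$,*
$$\frac1{2+\log(1/p)}\le\lambda^*(R)\le\min\Big\{\frac12,\ \frac{-\log(1-\eta)}{\eta\log(\eta/p)}\Big\}.$$
*In particular, $\lambda^*(R)=(1+o(1))/\log(1/p)$ as $p\to0$.*

*Proof.* For $w>0$,
$$w\log w-w+1\le\big(1+(\log w)_+\big)(w-1-\log w).$$
For $w\le1$, this follows by comparing second derivatives. For $w=e^v\ge1$, the difference of the two sides is $2(e^v-1-v-v^2/2)\ge0$. Substitute $w=Q/R\le1/p$ and average under $R$. This gives $\mathrm{KL}(Q\|R)\le(1+\log(1/p))\,\mathrm{KL}(R\|Q)$, and hence the lower bound.

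Letting $Q\to R$ gives $\lambda^*(R)\le\frac12$. Next, let $Q$ be the mixture with weight $1-\eta$ on $R$ and weight $\eta$ on the rarest token. Then $\mathrm{KL}(R\|Q)\le-\log(1-\eta)$ and $\mathrm{KL}(Q\|R)\ge\eta\log(\eta/p)+\log(1-\eta)$, which gives the other upper bound. For the asymptotic statement, take $\eta=1/\log(1/p)$. ∎

With $10^5$ tokens we have $p\le10^{-5}$, and $\eta=0.2$ gives $\lambda^*(R)<0.12$ for every $R$.

## 5 The linear threshold persists with noisy samples

Return to least squares, now with one observation per round:
$$Y_t=\langle\alpha\theta^*+\beta\theta_t,X_t\rangle+\xi_t,\qquad\|X_t\|\le1 .$$
Given the past and $X_t$, the noise $\xi_t$ has mean zero and variance at most $\nu^2$. We use the notation of Section 3 with $\Sigma_t=X_tX_t^\top$.

**Proposition 11 (One sample per deployment).** *If $b<b_d$, then $\theta_t\to\bar\theta$ almost surely on the event $\liminf_t\lambda_{\min}(A_t)/t>0$. If $b_d<b<1$ and $\theta_0\ne\bar\theta$, some deterministic feature sequence satisfies this eigenvalue condition and has $\|\mathbb E\theta_t\|\to\infty$.*

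*Proof.* Recursion (1) gains the term $A_{t+1}^{-1}X_t\xi_t/(1+\delta)$. For $b<b_d$, choose $\eta$ with $(2b-1)_+<\eta<1/d$. Conditionally on the past and $X_t$, the mean of $V_{t+1}$ is at most $(1+\eta h_t+(1-b)^2h_t^2)V_t+\nu^2h_t$. Therefore
$$\big(V_t+\nu^2/\eta\big)\exp\Big(-\sum_{s<t}\big(\eta h_s+(1-b)^2h_s^2\big)\Big)$$
is a nonnegative supermartingale, and is bounded almost surely. By (3), $V_t=O(t^{d\eta})=o(t)$, which proves convergence.

For the converse, run the cycles of Theorem 6 without the terms $\kappa_tI$. Carry out each refill by blocks along the eigenvectors of $8dLaI-A$. Every batch now has rank one, so it is a single feature vector. Cycle $k$ starts from $(8dL)^kI$ and lasts $O((8dL)^k)$ rounds, which gives the eigenvalue condition. Since the features are deterministic, $\mathbb Ee_t$ follows (1) and diverges as before. ∎

## 6 Conclusion

The stable signal principle tolerates moving features, and it tolerates accumulated data. When both are present and parameters are shared, it holds only below a smaller feedback strength. In high-dimensional least squares, a guarantee against all feature changes requires about half of the labels to be real. Softmax models with rare tokens require considerably more.

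These thresholds describe the worst case. Theorem 6 uses a small coverage constant and gives no Lipschitz bound on the feature map. Theorem 9 uses a large dimension and one context per batch. We have not determined how the linear threshold improves for a prescribed coverage constant. We also leave open convergence at $b=b_d$ under uniform coverage, and recovery at $\lambda=\lambda^*$.
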